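# Concurrent Metadeliberation Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture firms that compete for one resource and can raise their values for it through costly research. Cavallo and Parkes gave an efficient auction for this setting, assuming that only one firm does research in each period. We ask what can be achieved when all may work at once. The answer depends on the *margin* μ, the fraction of an optimal policy's gross value that remains after research costs.

For n agents with independent finite-state processes and any fixed discount factor, we give a prior-free, polynomial-time auction that obtains a max{μ/1200, 1/(2n)} fraction of optimal welfare. It is individually rational, never runs a deficit, and is truthful in a Nash equilibrium that is ex post in the agents' initial models. Neither exponent can be improved. Unless NP ⊆ BPP, no polynomial-time algorithm guarantees a fraction $\mu^{1-\beta}$ or $n^{-(1-\beta)}$ for any β > 0, even with obedient agents. The hard instances have nondecreasing values, state-dependent costs, and margins polynomially small in n. A second reduction shows that simultaneous search with general independent prizes is NP-hard to approximate within $n^{1-\beta}$.

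## Introduction

Picture several firms that want the same technology, each with a laboratory looking for better ways to use it. In the metadeliberation auction of Cavallo and Parkes (2008), the laboratories take turns. This is their Assumption 4, and it is what makes the problem a multi-armed bandit. They remark that it costs nothing when agents are patient enough, but the patience required depends on the instance. At any fixed discount factor, concurrent research can be worth n times as much as taking turns (Example 1).

How much of that gain can an efficient auction recover? Concurrency brings a new source of waste, because one firm's success can end the process while another has research in progress. A planner can contain the waste by admitting few firms, or avoid it by finding firms whose schedules fit together.

Our first contribution is that finding such firms is intractable. We construct instances with gross value at most 1 in which it is NP-hard to tell optimal welfare of about $1/n$ from about $1/n^2$. Thus no efficient algorithm improves polynomially on the worst-case ratio of the one-at-a-time auction.

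Our second contribution is that thin margins are the only obstacle to a constant fraction of the optimum. A truthful auction obtains an Ω(μ) fraction without being told μ, by admitting each firm with a small probability. The same hard instances show that this linear dependence on μ has the best possible exponent.

**Related work.** Parallel search goes back at least to Vishwanath (1992). Chade and Smith (2006) solved one-round simultaneous search for prizes with a single nonzero value. With general prizes and a cardinality limit in place of costs, that problem has approximation schemes (Mehta et al. 2020; Segev & Singla 2021).

The closest recent work is by Dughmi et al. (2026), who open one-step boxes in batches that carry a setup cost. They show that deciding whether the optimum is positive is NP-hard, and they give constant-factor guarantees when the algorithm's costs are scaled down. Their hardness depends on the setup cost. Our model has none, and a factor n is always achievable in it. We also treat multi-step processes and incentives. Bowers, Lindgren, and Waggoner (2025) give constant-factor mechanisms for multi-step search without discounting, where taking turns is free.

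Measuring approximation by the margin is due to Feige et al. (2013). They and Jin et al. (2021) obtain tight bounds for a submodular benefit minus a linear cost, where the achievable fraction is also of order μ. Those lower bounds exploit a rich class of benefit functions, whereas ours must be built from independent Markov chains and a single prize.

Our auction uses several known devices. These are the ex ante relaxation with equalized service probabilities (Alaei 2014), random sampling (Goldberg et al. 2006), and its combination with a second-price auction (Dobzinski, Nisan, & Schapira 2012). Its prices grow at the rate of interest, as in Hotelling (1931).

## The setting

A set $I$ of $n$ agents competes for one resource. Agent $i$ has a private *model*: a finite state space, an initial state, transition probabilities, values $v_i(s)\ge0$, and costs $c_i(s)\ge0$. Deliberating in state $s$ costs $c_i(s)$ and causes one transition, and an idle agent's state does not change. Models are given explicitly in rational numbers. The discount factor $\gamma\in(0,1)$ is a fixed rational.

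As in Cavallo and Parkes, the processes are independent and nobody deliberates before time 0. Each agent deliberates only about its own value. Values are *uncertainly improvable* if they never decrease. Our hard instances have this property, and our mechanisms do not need it.

In each period $t=0,1,\dots$, a *policy* either allocates the resource, which ends the process, or chooses any set of agents to deliberate. Let $R(\pi)$ be the expected discounted value of the allocation, $C(\pi)$ the expected discounted cost, and $W(\pi)=R(\pi)-C(\pi)$ the welfare. Let $W^*$ be the optimal welfare. Let $V_i$ be the optimal welfare when $i$ is alone, which linear programming computes, and let $V=\max_iV_i$.

**Definition 1 (Margin).** If $W^*>0$, fix any optimal policy $\pi^*$ and let $\mu=W^*/R(\pi^*)$.

A *plan* for one agent is a possibly randomized rule that, in each period, deliberates, waits, or *claims* the resource and stops. For a plan $\sigma$, let $q(\sigma)$ be the probability of a claim, $r(\sigma)$ the expected discounted value claimed, and $c(\sigma)$ the expected discounted cost.

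## Background: Taking turns, and decoupling

**Theorem 1.** (Cavallo & Parkes 2008) *With uncertainly improvable values, an index policy is optimal among policies that take one action per period, and a dynamic-VCG auction implements it.*

The next observation is standard; see Observation 2.1 of Bowers et al. (2025).

**Lemma 1.** *For every policy $\pi$ there are plans $\sigma_i$ with*
$$\sum_i r(\sigma_i)=R(\pi),\qquad \sum_i c(\sigma_i)=C(\pi),\qquad \sum_i q(\sigma_i)\le1.$$
*In particular, $W^*\le nV$.*

*Proof.* Agent $i$ runs $\pi$ on its own process and on simulated copies of the others, and claims when $\pi$ allocates to it. Its cost, value and claim probability are then those it has under $\pi$. Finally, $r(\sigma_i)-c(\sigma_i)\le V_i$. □

The auction of Theorem 1 achieves at least $V$, and hence at least $W^*/n$.

**Example 1.** Let each agent need $D$ free steps, the last of which yields value 1 with probability $p$ and otherwise nothing. Working concurrently gives $\gamma^D(1-(1-p)^n)$. When agents take turns, the $k$th completion occurs no earlier than time $kD$, so welfare is at most $p\gamma^D/(1-\gamma^D)$. The ratio of these two quantities tends to $n$ as $p\to0$ and $D\to\infty$.

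## Background: Independent sets

**Theorem 2.** (Håstad 1999; Zuckerman 2007) *For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with independence number $\alpha\ge m^{1-\eta}$ from those with $\alpha\le m^{\eta}$.*

## Results: Limits of Efficient Computation

**Theorem 3.** *Fix $\gamma$ and $\eta\in(0,1/2)$. Consider $n$-agent instances with uncertainly improvable values and state-dependent costs, in which every policy has $R\le1$. It is NP-hard to distinguish $W^*\ge n^{-1-\eta}$ from $W^*\le n^{-2+\eta}$.*

In the reduction, each agent must pass through a series of fair bets to reach a small profit. A *short* bet has a modest prize, and a *long* bet has a huge and very unlikely one. Bets of the same kind barely interfere with each other. But if a short bet is won while a long bet is pending, the planner must either abandon the long bet or let the prize lose value through delay. We use this conflict to encode the edges of a graph.

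**The construction.** Take a graph on vertices $0,\dots,m-1$ with independence number $\alpha$, and fix an integer $d\ge6/\eta$. The agents are the $n=m^d$ ordered $d$-tuples of vertices. An agent is *proper* if no two of its entries are adjacent. Improper agents have value 0 forever.

Let $N(a)$ be the set of neighbors of the entries of $a$. Two proper agents *clash* if an entry of one is adjacent to an entry of the other. The entries of a clash-free family form an independent set, so such a family has at most $\alpha^d$ members.

Let $\Delta$ be the least integer with $\gamma^\Delta\le1/n$, and put
$$p=\frac{1-\gamma}{4mn},\qquad w=\frac{(1-\gamma)p}{2},\qquad H=p^{-2},\qquad k^*=3m\Delta .$$

A proper agent starts in state 0 of a path of states $0,\dots,k^*+1$, all of value 0. *Step $k$* is deliberation in state $k$, and is described by a triple $(\kappa,\rho,h)$. It costs $\kappa\gamma^{-k}$. With probability $\rho$ it *succeeds* and leads to an absorbing state of value $h\gamma^{-(k+1)}$. Otherwise it leads to state $k+1$. State $k^*+1$ is absorbing, and absorbing states have cost 0.

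All triples of agent $a$ are $(0,0,0)$, except the following.

- **Short bets.** For each entry $u$ of $a$, step $3u\Delta+\Delta$ is $(p,p,1)$.
- **Long bets.** For each $u\in N(a)$, step $3u\Delta$ is $(1,0,0)$ and step $3u\Delta+2\Delta$ is $(0,1/H,H)$. The agent is *committed* in states $3u\Delta+1,\dots,3u\Delta+2\Delta$.
- **Profit.** Step $k^*$ is $(0,w/H,H)$.

We call steps $3u\Delta,\dots,3u\Delta+3\Delta-1$ *window $u$*. A proper agent has at most one bet in each window. The instance has polynomial size, values never decrease, and every success probability is at most $p$.

**Lemma 2.** $W^*\ge w\alpha^d/4$.

*Proof.* Take a maximum independent set $J$ and the $K=\alpha^d$ agents in $J^d$. Let them all deliberate in every period, and allocate to a successful agent at the first success. Step $k$ is taken in period $k$, so $\kappa$ and $h$ are present values.

Window $u$ contains only short bets if $u\in J$, and only long bets otherwise. If $j$ agents bet in a window, its expected net gain, given that it is reached, is
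$$1-(1-p)^j-jp\qquad\text{or}\qquad H\bigl(1-(1-1/H)^j\bigr)-j .$$
Both are at least $-j^2p^2/2$. The windows therefore lose at most $mK^2p^2/2\le Kw/4$ in total.

Step $k^*$ is reached with probability at least $1-mKp\ge3/4$. It then yields $H(1-(1-w/H)^K)\ge3Kw/4$. Welfare is thus at least $(9/16-1/4)Kw\ge Kw/4$. □

The converse must cover all adaptive policies, including those that pause agents to avoid conflicts.

**Lemma 3.** $W^*\le w(\alpha^d+1)$.

*Proof.* Fix a policy $\pi$. An agent in state $k\le k^*$ at time $t$ has *lag* $t-k$, and its lag never decreases. An agent *finishes* if it takes step $k^*$. Write $D_a$ for the lag of a finisher $a$ at that step.

*A potential.* Let $\psi_a=\gamma^{-k}$ if $a$ is committed and in state $k$. Otherwise let $\psi_a$ be the value of $a$'s state. Put $\Psi=\sum_a\psi_a$, and set $\Psi=0$ after allocation. Initially $\Psi=0$.

Inspection of the triples shows that every step $k<k^*$ satisfies
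$$-\text{cost}+\gamma\,\mathbb E[\text{next }\psi_a]=\psi_a .$$
At step $k^*$ the left side exceeds the right by $w\gamma^{-k^*}$. For an idle or absorbed agent it falls short by $(1-\gamma)\psi_a$.

Let $y_t$ be the sum of $w\gamma^{D_a}$ over the agents that finish in period $t$. Let $g_t$ be the discounted value minus cost realized in period $t$. Define the slack
$$\ell_t=\gamma^t\Psi_t+y_t-g_t-\gamma^{t+1}\mathbb E_t[\Psi_{t+1}],$$
where $\mathbb E_t$ conditions on the history up to and including the action in period $t$. If the period allocates to agent $j$, then $\ell_t=\gamma^t(\Psi_t-v_j)$. Otherwise $\ell_t$ is the sum of $\gamma^t(1-\gamma)\psi_a$ over idle and absorbed agents. In both cases $\ell_t\ge0$. Since $\Psi$ is bounded, telescoping gives
$$W(\pi)=w\,\mathbb E\sum_{a\text{ finishes}}\gamma^{D_a}-\mathbb E\sum_t\ell_t. \tag{1}$$

Suppose that at time $t$ some agent holds a prize of value $x$ while agent $b$ is committed. A committed agent has value 0, so the two expressions for $\ell_t$ give
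$$\ell_t\ge\gamma^t\min\{\psi_b,\ (1-\gamma)x\}. \tag{2}$$

*The cost of a conflict.* Suppose that $a$ makes a short bet in period $t$ with lag $D$. Suppose also that $b$ is committed at time $t$ and does not take the last step of its long bet in that period. Then $b$ is certain to be committed at time $t+1$, with some lag $D'$. Let $e_{a,t}$ be the largest value of $\gamma^{\max(D,D')}$ over such agents $b$. Set $e_{a,t}=0$ if there is no such $b$, or if $a$ makes no short bet. This quantity is determined before the outcomes of period $t$ are drawn.

With probability at least $p(1-np)\ge p/2$, an agent $a$ making a short bet is the only agent to succeed in period $t$. In that event its prize $x$ satisfies $\gamma^{t+1}x=\gamma^D$, while $\gamma^{t+1}\psi_b=\gamma^{D'}$. So (2) gives $\ell_{t+1}\ge(1-\gamma)e_{a,t}$. These events are disjoint for different $a$, and hence
$$\mathbb E_t[\ell_{t+1}]\ge w\sum_a e_{a,t}.$$
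Substituting in (1),
$$W(\pi)\le w\,\mathbb E\Bigl[\sum_{a\text{ finishes}}\gamma^{D_a}-\sum_{a,t}e_{a,t}\Bigr]. \tag{3}$$

*Counting along one run.* Finishers with $D_a\ge\Delta$ contribute at most $n\gamma^\Delta\le1$ to the first sum. Call the other finishers *punctual*. A punctual agent $a$ is *dominated* if it clashes with a punctual $b$ that has $D_b\le D_a$. The undominated punctual agents are clash-free, so they contribute at most $\alpha^d$.

Let $a$ be dominated by $b$, and choose an entry $u$ of $a$ that lies in $N(b)$. Agent $a$ makes its short bet for $u$ in a period $t$ with
$$3u\Delta+\Delta\le t<3u\Delta+2\Delta .$$
Agent $b$ takes step $3u\Delta$ before period $3u\Delta+\Delta$, and cannot take step $3u\Delta+2\Delta$ before period $3u\Delta+2\Delta$. So $b$ qualifies in the definition of $e_{a,t}$. Both lags are at most $D_a$, which gives $e_{a,t}\ge\gamma^{D_a}$ and cancels the contribution of $a$.

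The bracket in (3) is therefore at most $\alpha^d+1$ on every run. □

*Proof of Theorem 3.* Step $k$ is never taken before period $k$. Each bet therefore contributes at most 1 to gross value, and each final step at most $w$. So $R\le2mn$ for every policy. Divide all values and costs by $2mn$. With $\xi=(1-\gamma)^2/16$, Lemmas 2 and 3 become
$$\frac{\xi\,\alpha^d}{4m^2n^2}\le W^*\le\frac{2\xi\,\alpha^d}{m^2n^2}.$$
Apply Theorem 2 with $\eta/2$, and note that $m^2\le n^{\eta/3}$. If $\alpha\ge m^{1-\eta/2}$, then $W^*\ge n^{-1-\eta}$ for large $m$. If $\alpha\le m^{\eta/2}$, then $W^*\le n^{-2+\eta}$. □

**Corollary 1.** *Fix $\gamma$ and $\beta\in(0,1)$. Unless NP ⊆ BPP, no randomized algorithm using polynomial time per period guarantees expected welfare $\mu^{1-\beta}W^*$ on all instances with uncertainly improvable values. The same holds for the guarantee $n^{-(1-\beta)}W^*$.*

*Proof.* Take $\eta=\beta/4$. In the first case of Theorem 3, every optimal policy has margin at least $n^{-1-\eta}$. Either guarantee then yields welfare at least $n^{-2+\beta/2}$. In the second case welfare is at most $n^{-2+\beta/4}$.

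The discounted payoff of a run on these instances is polynomially bounded, and its tail after polynomially many periods is negligible. Polynomially many simulations therefore distinguish the two cases. □

If we do not insist on polynomial margins, a single step of research already makes the problem hard.

**Theorem 4.** *Fix $\gamma$ and $\beta>0$. The following are NP-hard to approximate within $n^{1-\beta}$:*

*(a) the simultaneous search optimum $\max_S\bigl(\mathbb E\max_{i\in S}X_i-\sum_{i\in S}\kappa_i\bigr)$, for $n$ independent, nonnegative, finitely supported prizes $X_i$ and costs $\kappa_i\ge0$;*

*(b) $W^*$, when each agent has initial value 0, a constant cost, and one step that reveals its final value.*

*Proof.* Take an $n$-vertex graph with no isolated vertex. Adding a universal vertex ensures this and preserves $\alpha$. Number the edges $1,2,\dots$ and let $B=2n^4$. For each edge $e$ at vertex $i$, let $X_i=B^{2e}$ with probability $B^{-e}$. With the remaining probability let $X_i=0$. Put $\kappa_i=\mathbb EX_i-1>0$. The objective in (a) is
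$$\phi(S)=|S|-\mathbb EZ_S,\qquad Z_S=\sum_{i\in S}X_i-\max_{i\in S}X_i .$$

Call an edge $e=ij$ inside $S$ *doubled* if $X_i=X_j=B^{2e}$, which has probability $B^{-2e}$. Doubled edges share no endpoints, and each contributes at least $B^{2e}$ to $Z_S$. So $\mathbb EZ_S$ is at least the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set, so $\phi(S)\le\alpha$.

If $i$ and $j$ are not adjacent, then
$$\mathbb E\min(X_i,X_j)=\sum_{e\ni i,\ f\ni j}B^{-|e-f|}\le n^2/B .$$
Since $Z_S\le\sum_{i<j\in S}\min(X_i,X_j)$, a maximum independent set has $\phi(S)\ge\alpha-1/4$. Part (a) follows from Theorem 2.

For (b), give agent $i$ the prize $X_i$ and the cost $\gamma\kappa_i$. One round of deliberation achieves $\gamma(\alpha-1/4)$. For any policy, let $S_t$ be the set of agents that first deliberate in period $t$. Their prizes are independent of the choice of $S_t$, and the winner's discounted value is at most $\sum_t\gamma^{t+1}\max_{i\in S_t}X_i$. Hence
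$$W\le\sum_t\gamma^{t+1}\mathbb E\,\phi(S_t)\le\frac{\gamma\alpha}{1-\gamma},$$
and Theorem 2 applies again. □

## Results: Handling Selfish Agents

Agents may misreport their models, and their deliberation is unobserved. We call a mechanism *truthful* if, for every profile of models, it is a Nash equilibrium to report correctly and follow the recommended plan. A deviating agent may know all the models. During the run it sees only its own states and the messages sent to it. This is weaker than the within-period ex post equilibrium of Cavallo and Parkes, in which a deviator may also know the others' current states.

Our approach is to give each agent a decision problem that its own report cannot affect. Fix $\varepsilon\in(0,1/2]$, put $\theta=1-\varepsilon$, and fix a price increment $\delta>0$. An agent facing price $\lambda$ will have its claim granted with probability exactly $\theta$. If granted in period $t$, the claim costs $\lambda\gamma^{-t}$.

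For $\lambda\in\{\delta,2\delta,\dots\}$, let $\sigma_i(\lambda)$ maximize
$$\theta\bigl(r(\sigma)-\lambda q(\sigma)\bigr)-c(\sigma),$$
with ties broken by a fixed rule. No claim is profitable once $\gamma^t\max_sv_i(s)\le\lambda$, and we take the plan to be idle from then on. Backward induction finds it in time polynomial in the model and $\log(1/\delta)$.

Write $q_i(\lambda)$ for this plan's claim probability and $f_i(\lambda)$ for its value of $\theta r-c$. A real price $\lambda\ge\delta$ is implemented by rounding at random to an adjacent multiple of $\delta$, preserving the mean. This extends $q_i$ and $f_i$ by linear interpolation.

For $T\subseteq I$, let $\Lambda(T)$ be the least $\lambda\ge\delta$ with $\sum_{i\in T}q_i(\lambda)\le1$. Define
$$F_T(\varepsilon)=\sum_{i\in T}f_i(\Lambda(T)),$$
$$L_T(\varepsilon)=\max\Bigl\{\sum_{i\in T}\bigl(\theta r(\sigma_i)-c(\sigma_i)\bigr):\ \sum_{i\in T}q(\sigma_i)\le1\Bigr\}.$$
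The maximum exists because plans form a compact set on which $r$ and $c$ are continuous and $q$ is lower semicontinuous. By Lemma 1, $L_I(\varepsilon)\ge W(\pi)-\varepsilon R(\pi)$ for every policy $\pi$.

**Lemma 4.** *The functions $q_i$ and $f_i$ are nonnegative and nonincreasing, and $L_T-\delta\le F_T\le L_T$.*

*Proof.* The idle plan is available, so $f_i(\lambda)\ge\theta\lambda q_i(\lambda)\ge0$ at multiples of $\delta$. For two multiples $\lambda<\lambda'$, optimality of the two plans gives
$$\theta\lambda\bigl(q_i(\lambda)-q_i(\lambda')\bigr)\le f_i(\lambda)-f_i(\lambda')\le\theta\lambda'\bigl(q_i(\lambda)-q_i(\lambda')\bigr).$$
Both differences are therefore nonnegative. The plans used at $\Lambda(T)$ are feasible for $L_T$, so $F_T\le L_T$.

Let $Q=\sum_{i\in T}q_i$. At any multiple $\lambda$ of $\delta$, comparing each $\sigma_i(\lambda)$ with the plans that attain $L_T$ gives
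$$\sum_{i\in T}f_i(\lambda)\ge L_T-\theta\lambda\bigl(1-Q(\lambda)\bigr).$$
If $\Lambda(T)=\delta$, this proves the lower bound. Otherwise $Q(\Lambda(T))=1$ by continuity. Average the inequality over the two adjacent multiples $\lambda_0$ and $\lambda_0+\delta$, with the rounding probabilities. The average of $\lambda_0(1-Q)$ is zero, and the remaining loss is at most $\delta$. □

By monotonicity, binary search computes $\Lambda(T)$ in polynomial time.

**Mechanism 1 (Sealed race, for a set $S$ and parameters $\varepsilon,\delta$).**

1. From the reports, the center sets $\lambda_i=\Lambda(S\setminus\{i\})$ for each $i\in S$.
2. Independently, each $i\in S$ is admitted with probability $\varepsilon/2$ and has its price rounded. An admitted agent is privately told its rounded price $\lambda$ and is advised to follow $\sigma_i(\lambda)$.
3. Each admitted agent may claim once, and receives no news before doing so. Claims are ordered by period and then by agent index.
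4. Let $z_{i,t}$ be the probability that no other agent makes a claim ordered before a claim by $i$ in period $t$. It is computed from the reports and recommended plans, averaging over the coins of step 2.
5. If the first claim is made by $i$ in period $t$, it is granted with probability $\theta/z_{i,t}$, and $i$ then pays its rounded price times $\gamma^{-t}$. All later claims are refused.

An agent may go on deliberating after the resource is gone. We count this cost in welfare.

**Lemma 5.** *Mechanism 1 is well defined, truthful and individually rational. Its welfare is at least $\frac\varepsilon2\max\{0,\ L_S(\varepsilon)-\delta\}$.*

*Proof.* Take any reports, and let $j$ have the lowest price $\lambda_j$. Then
$$\sum_{i\in S}q_i(\lambda_i)\le q_j(\lambda_j)+\sum_{i\in S\setminus\{j\}}q_i(\lambda_j)\le2 .$$
The computed expected number of claims is thus at most $\varepsilon$. So $z_{i,t}\ge\theta$, and step 5 uses a valid probability.

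Suppose the agents other than $i$ are truthful. Whatever $i$ reports, $z_{i,t}$ is the true probability that its claim in period $t$ comes first. That event is independent of everything $i$ observes, so the claim is granted with probability exactly $\theta$.

Neither $i$'s price nor its admission depends on its report. Once admitted at price $\lambda$, it earns $\theta(r-\lambda q)-c$ from any plan. The recommended plan maximizes this quantity and makes it nonnegative.

Payments cancel in welfare, which equals $\frac\varepsilon2\sum_if_i(\lambda_i)$. Since $\lambda_i\le\Lambda(S)$, Lemma 4 gives the bound. □

If the margin is known, running the race on $I$ with $\varepsilon=\mu/2$ gives welfare at least $\mu W^*/8-\delta$. The next mechanism needs no such knowledge and has no additive error. Let $\mathcal E$ be the set of powers of two in $[1/(4n),1/2]$.

**Mechanism 2 (Concurrent metadeliberation auction).** All agents report their models, and the center tosses a fair coin.

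- *Heads.* Hold a second-price auction with bids $V_i$, paid at time 0. The winner gets the exclusive right to take the resource whenever it likes.
- *Tails.* Assign each agent independently and uniformly to a set $A$ or a set $S$. Agents in $A$ receive and pay nothing. Put $\delta=\max_{i\in A}V_i$, and stop if $A$ is empty or $\delta=0$. Choose $\hat\varepsilon\in\mathcal E$ to maximize $\varepsilon F_A(\varepsilon)$, and run Mechanism 1 on $S$ with parameters $\hat\varepsilon,\delta$.

**Theorem 5.** *For fixed $\gamma$ and independent finite-state processes, Mechanism 2 runs in polynomial time, is truthful and individually rational, and never runs a deficit. If $W^*>0$, its expected welfare is at least*
$$\max\Bigl\{\frac{\mu}{1200},\ \frac1{2n}\Bigr\}\,W^*.$$

*Proof.* Condition on the coin and the partition. The second-price auction is truthful and individually rational, and agents in $A$ are indifferent among reports. Agents in $S$ cannot affect $\hat\varepsilon$ or $\delta$, so Lemma 5 applies to them. The center never pays anyone. The number $\delta$ has polynomial bit length, which gives the running time.

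Welfare is $V$ on heads and nonnegative on tails, so its expectation is at least $V/2\ge W^*/(2n)$. This proves the theorem when $\mu<1/n$.

Assume $\mu\ge1/n$, and let $G=\max_{\varepsilon\in\mathcal E}\varepsilon L_I(\varepsilon)$. Some $\varepsilon\in\mathcal E$ lies in $(\mu/4,\mu/2]$, so
$$G\ge\varepsilon(1-\varepsilon/\mu)W^*\ge\tfrac3{16}\mu W^* .$$
It suffices to show that expected welfare is at least $3G/640$, since $9/10240>1/1200$. If $V>G/40$, heads alone contributes $G/80$. So assume $V\le G/40$.

Call $\varepsilon\in\mathcal E$ *relevant* if $\varepsilon L_I(\varepsilon)\ge G/5$. For a relevant $\varepsilon$, fix plans attaining $L=L_I(\varepsilon)$. Each agent's contribution to $L$ lies in $[0,V]$. The total contribution of $A$ therefore has mean $L/2$ and variance at most $VL/4$. By Chebyshev's inequality, it lies outside $[L/4,3L/4]$ with probability at most
$$4V/L\le20\varepsilon V/G\le\varepsilon/2 .$$
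The elements of $\mathcal E$ sum to less than 1. So with probability at least $1/2$,
$$L_A(\varepsilon)\ge L_I(\varepsilon)/4\quad\text{and}\quad L_S(\varepsilon)\ge L_I(\varepsilon)/4\qquad\text{for every relevant }\varepsilon .$$

On this event $L_A>0$ at the maximizer defining $G$, so $0<\delta\le V$. Comparing $\hat\varepsilon$ with that maximizer and using Lemma 4,
$$\hat\varepsilon L_I(\hat\varepsilon)\ge\hat\varepsilon F_A(\hat\varepsilon)\ge G/4-\delta/2>G/5 .$$
Thus $\hat\varepsilon$ is relevant. By Lemma 5 the race yields at least
$$\tfrac{\hat\varepsilon}2\bigl(L_S(\hat\varepsilon)-\delta\bigr)\ge G/40-V/4\ge3G/160 .$$
Tails and this event occur together with probability at least $1/4$. □

## Extensions: An open race

The sealed race withholds news, and it leaves agents indifferent about their reports. A center that knows $W^*$ can avoid both features. It posts the price $\lambda\gamma^{-t}$ with $\lambda=W^*/2$, sells to the first claimant, and announces the sale. Ties go to the lowest index. Agents know one another's models, and observe only their own states and whether the resource has been sold. The price and the revenue-plus-utility argument below follow Kleinberg and Weinberg (2012), with sunk research costs added.

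**Theorem 6.** *If $W^*>0$, every Nash equilibrium of the open race has welfare at least $\mu W^*/4$.*

*Proof.* A strategy is a plan, followed until the sale. Let $x$ be the equilibrium probability of a sale, so that discounted revenue is $x\lambda$.

Agent $i$ could deviate to the plan $\sigma_i$ that Lemma 1 gives for $\pi^*$, omitting any claim whose value is below the price. With probability at least $1-x$, independently of $i$'s process, nobody else ever claims. The deviation therefore earns at least
$$(1-x)\bigl(r(\sigma_i)-\lambda q(\sigma_i)\bigr)-c(\sigma_i).$$
Summing over agents, total equilibrium utility is at least
$$(1-x)\bigl(R(\pi^*)-\lambda\bigr)-C(\pi^*)\ge W^*/2-xW^*/\mu .$$
It is also nonnegative, since agents may stay idle. Welfare is thus at least
$$W^*\bigl(x/2+\max\{0,\ 1/2-x/\mu\}\bigr).$$
This is smallest at $x=\mu/2$, where it equals $\mu W^*/4$. □

## Conclusion

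Letting agents deliberate at the same time can multiply welfare by $n$. At any fixed discount factor, a truthful polynomial-time auction obtains an $\Omega(\max\{\mu,1/n\})$ fraction of the concurrent optimum. Unless NP ⊆ BPP, neither exponent can be improved, even without incentive constraints.

Two questions remain. Our lower bound uses margins that vanish as $n$ grows, so it does not determine the best ratio at a constant margin. We also do not know whether the guarantee of Theorem 5 can be achieved in within-period ex post equilibrium.
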